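\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\setlist{itemsep=1pt, parsep=0pt, topsep=3pt}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\rank}{rank}
\newcommand{\uE}{\underline{E}}
\newcommand{\uQ}{\underline{Q}}

\title{The D-SLR Certificate: A Proof from One Comparison Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Szolnoky's certificate for the Disjoint Row-Sparse plus Low-Rank (D-SLR) decomposition uses singular values and row norms to bound how far a given decomposition is from optimal. Its proof has four separate arguments: one for a spectral floor on the error, one for a row-energy floor, one for blocks of rows, and one for overlapping components. Two of them minimise over subspaces. We replace all four by one construction. Start from the low-rank component, copy in the heaviest stored rows, and set the other stored rows to zero. The Eckart--Young inequality for this matrix contains both floors and allows overlap, and summing it over blocks gives the certificate at full strength. The proof uses no projectors and no minimisation over subspaces. The same inequality also gives a sharper floor from the same data.
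\end{abstract}

\section{Introduction}
A matrix $W$ is often close to low rank except in a few rows. It then pays to store those rows separately, which leads to
\begin{equation}\label{eq:problem}
  \min_{L,S}\ \|W-L-S\|_F^2
  \quad\text{s.t.}\quad \rank(L)\le r,\quad S \text{ vanishes outside some $k$ rows}.
\end{equation}
This problem is NP-hard \cite{fomin}, so one would like to know how much a computed solution leaves on the table. The score certificate of Szolnoky \cite[Theorem~5]{dslr} answers this for every matrix and for all $r$ and $k$ at once. Its strongest form uses partitions of the rows \cite[Theorem~6 and Corollary~7]{dslr}. That is the form we prove.

The work lies in bounding the error from below. The original proof is elementary, but it reasons about the \emph{best} fit of the unstored rows. The best fit changes whenever rows are put back or split into blocks, and the proof follows these changes by writing the error as a minimum over subspaces. We bound the error of an \emph{arbitrary} feasible pair $(L,S)$ instead. A feasible pair stays feasible on any subset of the rows, so nothing has to be refitted. This has three consequences.

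\begin{enumerate}
\item \textbf{The two floors are one inequality.} They are the extreme cases of a single application of Eckart--Young to an explicit matrix (Lemma~\ref{lem:compare}).
\item \textbf{Blocks and overlap need no separate machinery.} The lemma already allows $L$ and $S$ to overlap, and the block version is the lemma summed over blocks (Theorem~\ref{thm:cert}).
\item \textbf{The other cases sharpen the floor.} They can turn a floor of zero into the exact optimum, and they need no further SVD (Proposition~\ref{prop:sharp}). The proof of the certificate does not depend on this by-product.
\end{enumerate}

\section{Related work}

\paragraph{Row-sparse plus low-rank approximation.}
Problem \eqref{eq:problem} is also called PCA with outliers. Outlier Pursuit \cite{xu} solves a convex surrogate, Bhaskara and Kumar \cite{bhaskara} give bi-criteria approximations, and Fomin et al.\ \cite{fomin} study its exact complexity. The certificate, its two floors and most of our notation come from \cite{dslr}, which has the only earlier proof of the certificate that we know.

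\paragraph{Trading rows for rank.}
The case $b=k$ of Lemma~\ref{lem:compare} is the rank count of \cite[Lemma~2]{dslr}. Our point is that a variant of this count also does the rest of the work. Related eigenvalue bounds guide the A$^*$ searches for column subsets \cite{arai} and for outliers \cite{shah,wan}. Approximating two parts of a matrix separately and adding the ranks is a classical device, familiar from proofs of the Weyl--Ky Fan inequalities for singular values \cite{fan}, and our comparison matrix is an instance of it. Both floors could also be derived from the interlacing of singular values \cite[Section~7.3]{horn}, but that would import a second theorem.

\paragraph{Bounds from blocks.}
Adding up lower bounds over a partition of the data goes back at least to Koontz, Narendra and Fukunaga \cite{koontz} in clustering. Croella, Piccialli and Sudoso \cite{croella} use it to certify $k$-means solutions. The minimum over allocations of stored rows is from \cite{dslr}, and evaluating such a minimum greedily is marginal allocation \cite{fox}.

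\medskip
Table~\ref{tab:compare} sets the two proofs side by side.

\begin{table}[ht]
\centering\small
\caption{One lemma replaces four arguments. {\footnotesize The last step, from a floor on the error to a bound on the score, is the same short calculation in both proofs.}}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}lp{7.4cm}l@{}}
\toprule
Step & In \cite{dslr} & Here\\
\midrule
Spectral floor & Rank count (Lemma 2) & Lemma~\ref{lem:compare}, $b=k$\\
Row-energy floor & Projectors, per-row residuals and a minimum over subspaces (Lemma 3) & Lemma~\ref{lem:compare}, $b=0$\\
Blocks & One minimum over subspaces per block, then one over the shared subspace (Theorem 6) & Lemma~\ref{lem:compare}, summed\\
Overlap & Reduction to disjoint solutions (Proposition 1) & Not needed\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem formulation}\label{sec:problem}

\paragraph{Notation.}
Fix $W\in\mathbb{R}^{n\times m}$. For a matrix $X$, let $X_P$ be its submatrix on a set $P$ of rows, and let $a_1(X)\ge a_2(X)\ge\cdots$ be its squared row norms. Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be its singular values, padded with zeros. Put
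\[
  T(X;d)=\sum_{i>d}\sigma_i(X)^2,\qquad R(X;k)=\sum_{i=1}^k a_i(X).
\]
The only outside result we use is the Eckart--Young inequality \cite{eckart}: for matrices $X$ and $A$ of the same size and any integer $d\ge0$,
\begin{equation}\label{eq:ey}
  \rank(A)\le d\quad\Longrightarrow\quad T(X;d)\le\|X-A\|_F^2 .
\end{equation}

\paragraph{Pairs and descriptions.}
A \emph{pair of shape $s=(r,k)$} for $X$ consists of matrices $L$ and $S$ of the same size as $X$, where $\rank(L)\le r$ and $S$ vanishes outside a set $K$ of $k$ rows. Its \emph{error} is $\|X-L-S\|_F^2$, and we call the rows in $K$ \emph{stored}.

A \emph{description} $y=(r,K)$ selects one pair of shape $(r,|K|)$ for $W$. On $K$ it takes $S=W$ and $L=0$. On the remaining rows it takes $S=0$ and lets $L$ be a best approximation of those rows of rank at most $r$. We write $E(y)$ for the error of this pair. Shapes and descriptions for $W$ range over $0\le r\le\min\{n,m\}$ and $0\le k\le n$.

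\paragraph{Cost.}
A description of shape $(r,k)$ is charged $C(r,k)=km+r(n-k+m)$ parameters if $k<n$, and $C(r,n)=nm$. Given a price $\lambda>0$, a description $y$ of shape $s$ has \emph{score}
\[
  Q(y)=E(y)+\lambda C(s).
\]
A general pair, whose components may overlap, is scored in the same way but is charged $km+r(n+m)\ge C(r,k)$ parameters. The \emph{frontier} $F(c)$ is the least error of a description with cost at most $c$.

\paragraph{Floors.}
The \emph{universal floor} of \cite{dslr} is
\begin{equation}\label{eq:universal}
  \uE(X;r,k)=\max\bigl\{T(X;r+k),\ T(X;r)-R(X;k),\ 0\bigr\}.
\end{equation}
Its first two entries are the \emph{spectral} and \emph{row-energy} floors. A partition $\mathcal P=\{P_1,\dots,P_t\}$ of the rows of $W$ into non-empty blocks has \emph{split floor}
\begin{equation}\label{eq:split}
  \uE_{\mathcal P}(r,k)=\min_{\substack{g_1+\dots+g_t=k\\ g_j\in\{0,\dots,|P_j|\}}}\ \sum_{j=1}^t\uE(W_{P_j};r,g_j).
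\end{equation}
The partition with one block gives back $\uE(W;r,k)$.

\paragraph{Problem.}
So far these are only definitions. Why can no pair have an error below them? Section~\ref{sec:compare} answers this for \eqref{eq:universal}, and Section~\ref{sec:cert} deduces \eqref{eq:split} and the certificate. Section~\ref{sec:sharp} records the sharper floor. The complete proof of the certificate is Appendices~\ref{app:compare} and~\ref{app:cert}.

\section{One comparison matrix gives both floors}\label{sec:compare}
Inequality \eqref{eq:ey} knows only about rank, so how do we turn a pair into a low-rank matrix? Outside $K$ we keep $L$. For each stored row there are two obvious choices. Copying it from $X$ costs at most one unit of rank and leaves no error in that row. Setting it to zero costs no rank and leaves its squared norm as error. We copy the $b$ heaviest stored rows and zero the others.

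\begin{lemma}[Copy or zero]\label{lem:compare}
Let $(L,S)$ be a pair of shape $(r,k)$ for a matrix $X$. For every $b\in\{0,\dots,k\}$,
\begin{equation}\label{eq:compare}
  \|X-L-S\|_F^2\ \ge\ T(X;r+b)-\sum_{i=b+1}^k a_i(X).
\end{equation}
In particular, $\|X-L-S\|_F^2\ge\uE(X;r,k)$.
\end{lemma}

Copying every stored row gives the spectral floor, and zeroing every stored row gives the row-energy floor.

\section{The certificate follows by restricting to blocks}\label{sec:cert}
Lemma~\ref{lem:compare} does not ask that $L$ be a best fit. It therefore applies as it stands to the rows of $W$, $L$ and $S$ in any one block. The errors of the blocks add up, and adding the price of the parameters gives the certificate.

\begin{theorem}[Score certificate, Szolnoky \cite{dslr}]\label{thm:cert}
Take any finite family of partitions of the rows of $W$ that includes the one-block partition. The family may depend on $W$. Let $\uE^\star(s)$ be the largest of their split floors at $s$. For a description $\hat y$, put
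\[
  \hat q=Q(\hat y),\qquad \uQ(s)=\uE^\star(s)+\lambda C(s),\qquad q_{\max}=\hat q-\min_s\uQ(s).
\]
\begin{enumerate}
\item Every pair of shape $s$ for $W$ has error at least $\uE^\star(s)$. In particular, $E(r,K)\ge\uE^\star(r,|K|)$, and $F(c)\ge\min\{\uE^\star(s):C(s)\le c\}$ for $c\ge0$.
\item Every description of shape $s$, and every overlapping pair of shape $s$, has score at least $\uQ(s)$. Its score can therefore be below $\hat q$ only if $\uQ(s)<\hat q$.
\item We have $0\le\hat q-\min_yQ(y)\le q_{\max}$. If $q_{\max}=0$, then $\hat y$ minimises $Q$ globally.
\end{enumerate}
\end{theorem}

With the one-block partition alone, items 2 and 3 are Theorem~5 of \cite{dslr}, together with the extension to overlapping pairs given in its proof. Item~1 contains Theorem~6 of that paper, and a general family gives its Corollary~7.

\section{A sharper floor from the same inequality}\label{sec:sharp}
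The certificate used only $b=0$ and $b=k$. Are the values in between of any use? Keeping all of them gives the floor
\begin{equation}\label{eq:H}
  H(X;r,k)=\max_{0\le b\le k}\Bigl[T(X;r+b)-\sum_{i=b+1}^k a_i(X)\Bigr]\ \ge\ \uE(X;r,k).
\end{equation}
Mixed floors are also considered in \cite[Corollary~4]{dslr}, where they are shown never to beat $\uE$. Those floors charge the $k-b$ zeroed rows $a_1+\dots+a_{k-b}$. Because we copy the heaviest rows, we are charged only $a_{b+1}+\dots+a_k$.

The difference can be the whole gap. Let $X$ have rows $2e_1,e_2,e_2,e_3,e_3$, where $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$, and take $(r,k)=(1,2)$. The squared singular values are $4,2,2$ and the squared row norms are $4,1,1,1,1$. For $b=0,1,2$ the bracket in \eqref{eq:H} equals $-1,1,0$, so $\uE=0$ and $H=1$. Storing $2e_1$ and one copy of $e_3$, and fitting the other rows along $e_2$, has error $1$. Here $H$ is the exact optimum.

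The new floor is as easy to evaluate as the old one. In particular, the sorting rule of \cite[Proposition~8]{dslr} survives.

\begin{proposition}[The sharper floor is still a sort]\label{prop:sharp}
Theorem~\ref{thm:cert} holds with $H$ in place of $\uE$ in \eqref{eq:split}. We have $H(X;r,0)=T(X;r)$ and, for $k\ge1$,
\begin{equation}\label{eq:rec}
  H(X;r,k)=\max\bigl\{T(X;r+k),\ H(X;r,k-1)-a_k(X)\bigr\}.
\end{equation}
The resulting split floor equals $\sum_jT(W_{P_j};r)$ minus the sum of the $k$ largest of the drops
\[
  H(W_{P_j};r,i-1)-H(W_{P_j};r,i),\qquad 1\le j\le t,\quad 1\le i\le|P_j|.
\]
\end{proposition}

\section{Conclusion}
Each stored row can be paid for with one unit of rank or with its own squared norm. Applied to arbitrary pairs rather than best fits, this observation proves the D-SLR certificate, including blocks and overlap, from one use of Eckart--Young. Spending the rank on the heaviest rows also sharpens the floor. We have not measured how much that gains on real data.

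\appendix

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
Let $A$ equal $X$ on the $b$ rows of $K$ where $X$ has the largest norm, with ties broken arbitrarily. Let it be zero on the rest of $K$ and equal $L$ outside $K$. Then $\rank(A)\le r+b$, so \eqref{eq:ey} gives
\[
  T(X;r+b)\ \le\ \|X-A\|_F^2\ \le\ \|X-L-S\|_F^2+\sum_{i=b+1}^k a_i(X).
\]
The second inequality holds because $X-A=X-L-S$ outside $K$, and the $i$th heaviest row of $X_K$ has squared norm at most $a_i(X)$. The cases $b=k$ and $b=0$ give the first two entries of \eqref{eq:universal}, and the error is non-negative. \qed

\section{Proof of Theorem~\ref{thm:cert}}\label{app:cert}
Let $(L,S)$ be a pair of shape $(r,k)$ for $W$ with stored rows $K$, and let $\mathcal P$ be any partition in the family. Put $g_j=|K\cap P_j|$, so that $\sum_jg_j=k$. Deleting rows does not increase rank, so $(L_{P_j},S_{P_j})$ is a pair of shape $(r,g_j)$ for $W_{P_j}$. By Lemma~\ref{lem:compare},
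\[
  \|W-L-S\|_F^2=\sum_j\|(W-L-S)_{P_j}\|_F^2\ \ge\ \sum_j\uE(W_{P_j};r,g_j)\ \ge\ \uE_{\mathcal P}(r,k).
\]
This is item~1, since every description selects a pair. Descriptions and pairs of shape $s$ are charged at least $C(s)$, which gives item~2. Hence $\min_s\uQ(s)\le\min_yQ(y)\le\hat q$, which is item~3. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
By \eqref{eq:compare}, Appendix~\ref{app:cert} applies unchanged with $H$ in place of $\uE$. Separating the term $b=k$ in \eqref{eq:H} from the others gives \eqref{eq:rec}.

Fix $X$ and $r$, omit them from $H$, and omit $X$ from $T$, $a_i$ and $\sigma_i$. By \eqref{eq:rec}, the $i$th drop is
\[
  d_i=H(i-1)-H(i)=\min\bigl\{H(i-1)-T(r+i),\ a_i\bigr\}.
\]
These drops are non-increasing. Indeed, if $d_i=a_i$, then $d_{i+1}\le a_{i+1}\le d_i$. Otherwise $H(i)=T(r+i)$, and since $H(i-1)\ge T(r+i-1)$,
\[
  d_{i+1}\le T(r+i)-T(r+i+1)=\sigma_{r+i+1}^2\le\sigma_{r+i}^2\le d_i .
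\]
The total of an allocation $(g_1,\dots,g_t)$ is $\sum_jT(W_{P_j};r)$ minus the first $g_j$ drops of each block $j$. This subtracts $k$ drops, whose sum is at most that of the $k$ largest. Since each block's drops are non-increasing, the $k$ largest can be chosen to form an initial segment in every block, so some allocation attains the bound. \qed

\end{document}
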